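\documentclass[journal,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{definition}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\SD}{\mathrm{SD}}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\MIS}{\eta_{\mathrm{MIS}}}

\begin{document}
\title{Asymptotically Optimal Thresholds for Secret Sharing under Binary Symmetric Leakage}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Gupta and Mahdavifar studied Shamir's secret sharing against an adversary who sees every bit of every share through a binary symmetric channel with crossover probability $q$. We determine how far their guarantees can be extended to lower thresholds by any perfect threshold scheme, linear or not. For fixed $q$, a large number $N$ of users, no collusion, and shares as long as the secret, the smallest secure threshold is $(D+o(1))N/\log N$, where $D=(1-2q)\log\frac{1-q}{q}$. Shamir's scheme attains it when its evaluation points and field basis are chosen suitably and its shares are stored through a nonlinear bijection derived from the Hamming code. The basis is obtained by an existence argument. In contrast, every $\F_2$-linear scheme with shares of this length needs a threshold linear in $N$. For any number of colluders, and any information rate between the wiretap rate $h(q)$ and one, we give a single-letter formula for the required gap $\tau$ between the threshold and the coalition size, accurate to within $O(\sqrt{\tau\log\tau})$. For each fixed gap $\tau\ge2$, we find the exact limit of the optimal rate as the number of users grows.
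\end{abstract}

\section{Introduction}
A threshold scheme \cite{shamir,blakley} splits a secret among $N$ users so that any $t$ of them can recover it and any $t-1$ learn nothing. An eavesdropper on the links to the users falls outside this guarantee, since she learns something about all $N$ shares. Gupta and Mahdavifar \cite{gm} modeled her observations by independent wiretap channels, and called this \emph{statistical leakage}. Their main example sends each stored bit through a binary symmetric channel $\mathrm{BSC}(q)$, whose capacity is $\epsilon=1-h(q)$.

For Shamir's scheme over $\F_{2^l}$ with $t=N$, they showed that the information leaked about each bit of the secret decays exponentially. For a general threshold, they bounded the leaked fraction of the secret by $N\epsilon$, and asked whether this could be replaced by a bound exponential in $t$. How small can $t$ be for such a bound to hold? A counting argument suggests an answer. If the shares and the secret have $l$ bits each, then all the shares together carry only $tl$ bits of entropy, while the eavesdropper's channels can carry $N\epsilon l$ bits. One therefore expects the secret to be lost once $t<\epsilon N$.

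We show that this expectation is wrong by an unbounded factor, and we find the true limit. Fix $0<q<1/2$. Suppose that the adversary also holds $t'<t$ complete shares, and put $n=N-t'$ and $\tau=t-t'$. The \emph{rate} of a scheme is the length of the secret divided by the length of a share. All schemes below are perfect threshold schemes, and security refers to the whole secret.
\begin{itemize}
\item \textbf{Rate one.} Let $t'=0$ and $D=(1-2q)\log\frac{1-q}{q}$, fix $0<a<1$, and let $N$ be large. If $t\ge(1+a)DN/\log N$, then Shamir's scheme with suitable evaluation points and a suitable binary representation of the field leaks $2^{-\Omega(t)}$ bits, for every distribution of the secret. If $t\le(1-a)DN/\log N$, then every scheme of rate one leaks all but a fraction $N^{-a/2}$ of a uniform secret (Corollary~\ref{cor:ideal}). We also determine the second-order term.
\item \textbf{General rates.} For each rate $r\in[h(q),1]$, we define a quantity $\tau_0(n,r)$ by a minimization over one real variable, given in \eqref{eq:tau0}. Secure schemes with long shares exist if $\tau>\tau_0$. For $\tau\ge2$, they exist only if $\tau+O(\sqrt{\tau\log\tau})\ge\tau_0$, where the implied constant is absolute (Corollary~\ref{cor:main}).
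\item \textbf{Arbitrarily many users.} For fixed $\tau\ge2$, the best rate tends to an explicit limit $C(\tau)$ as $n$ grows (Proposition~\ref{prop:capacity}). For $q=0.1$ and $\tau=10$, this limit is about $0.95$. Protecting each share by its own wiretap code gives rate $h(q)\approx0.47$.
\item \textbf{Linear schemes.} An $\F_2$-linear scheme of rate one needs $\tau\ge(R_0-o(1))n$, where $R_0>0$ is the cutoff rate of the channel (Proposition~\ref{prop:linear}). This covers Shamir's scheme over $\F_{2^l}$ with any evaluation points, stored in any basis.
\end{itemize}

The construction rests on the following observation. A vector of length $2^m-1$ and weight at most one can hold $m$ bits, yet a BSC reveals at most $D$ bits about it, however large $m$ is. Since the Hamming code is perfect, every string is uniquely the sum of a codeword and such a vector. We arrange for these vectors to form a Shamir sharing of their own. Even an adversary who is given all the codewords then lacks at least $tm-ND$ bits per block. For $m\approx\log t$, this is enough to hide the secret up to $ND\approx t\log t$.

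Section~\ref{sec:prelim} collects definitions and facts about the BSC. Section~\ref{sec:model} fixes the leakage model and discusses earlier work. Section~\ref{sec:bounds} contains the constructions and the lower bounds, and Section~\ref{sec:conc} lists open problems.

\section{Preliminaries}\label{sec:prelim}
We write $\log$ for the logarithm to base two, $h$ for the binary entropy function, $x_+=\max(x,0)$, and $\SD$ for statistical distance, which is half the $\ell_1$ distance. Implied constants may depend on $q$ unless they are called absolute.

\subsection{Threshold Schemes}
\begin{definition}
An $(N,t)$ \emph{scheme} is a randomized map from a $k$-bit secret to shares $U_1,\dots,U_N\in\{0,1\}^l$ such that any $t$ shares determine the secret, and the law of any $t-1$ shares does not depend on it. Its \emph{rate} is $k/l$, which is at most one. The scheme is \emph{linear} if the shares are $\F_2$-linear functions of the secret and of independent uniform bits.
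\end{definition}

In Shamir's scheme over $F=\F_{2^k}$, the dealer picks a uniform polynomial $P\in F[x]$ of degree less than $t$ with $P(0)=s$. User $i$ receives $P(\gamma_i)$, where $\gamma_1,\dots,\gamma_N$ are distinct and nonzero. To obtain a scheme in the above sense, one must also say how a field element is stored as a bit string. This choice has no effect on the threshold property, but it does affect the leakage.

\subsection{The BSC and Mrs.\ Gerber's Lemma}
Throughout, $0<q<1/2$ and
\[
\delta=1-2q,\qquad \epsilon=1-h(q),\qquad D=\delta\log\frac{1-q}{q}.
\]
With $h^{-1}$ taking values in $[0,1/2]$, define for $u,\lambda\in[0,1]$
\[
\phi(u)=h\big(q+\delta h^{-1}(u)\big)-h(q),\qquad
\phi^*(\lambda)=\max_{0\le u\le1}\big(\lambda u-\phi(u)\big).
\]

\begin{thm}[Mrs.\ Gerber's Lemma, \cite{wz}]\label{thm:mgl}
The function $\phi$ is convex. If $X$ is any random vector in $\{0,1\}^l$ and $Z$ is obtained by sending its bits through independent copies of $\mathrm{BSC}(q)$, then $I(X;Z)\ge l\,\phi(H(X)/l)$.
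\end{thm}

The function $\phi$ is continuous and strictly increasing from $\phi(0)=0$ to $\phi(1)=\epsilon$, so convexity gives $\phi(u)\le\epsilon u$. The function $u-\phi(u)$ is nondecreasing. Indeed, at $u=h(\alpha)$ it equals $H(X|Z)$ for a single $\mathrm{Bernoulli}(\alpha)$ input, and this is concave in $\alpha$ and symmetric about $1/2$.

\begin{lem}\label{lem:asym}
As $\lambda\to0$, we have $\phi^*(\lambda)=(\log e+o(1))\,\lambda\,2^{-D/\lambda}$.
\end{lem}
\begin{proof}
Let $\psi(\alpha)=h(q+\delta\alpha)-h(q)$ on $[0,1/2]$, so that $\phi^*(\lambda)=\max_\alpha(\lambda h(\alpha)-\psi(\alpha))$. The function $\psi$ is concave with bounded second derivative, and $\psi(0)=0$, $\psi'(0)=D$, $\psi(1/2)=\epsilon$. Hence
\[
\max\{2\epsilon\alpha,\ D\alpha-O(\alpha^2)\}\le\psi(\alpha)\le D\alpha .
\]
For $c\ge0$ we have $\max_\alpha(h(\alpha)-c\alpha)=\log(1+2^{-c})$. Thus $\phi^*(\lambda)\ge\lambda\log(1+2^{-D/\lambda})>0$. A maximizing $\alpha$ is therefore positive and satisfies $\lambda\alpha\log(e/\alpha)\ge\lambda h(\alpha)\ge2\epsilon\alpha$. So $\alpha\le e2^{-2\epsilon/\lambda}=o(\lambda)$, and at this point $\psi(\alpha)\ge(D-o(\lambda))\alpha$. It follows that $\phi^*(\lambda)\le\lambda\log(1+2^{-D/\lambda+o(1)})$.
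\end{proof}

\section{Statistical Leakage Model}\label{sec:model}
\subsection{System Model}
We use the binary symmetric case of the model of \cite{gm}, with $N\ge2$. A coalition $\cC$ of $t'<t$ users gives its shares $U_\cC$ to the adversary. For each remaining, or \emph{honest}, user $i$, she observes the result $Z_i$ of sending the bits of $U_i$ through independent copies of $\mathrm{BSC}(q)$. Her entire view is denoted by $\bZ$. She knows the scheme, including the way shares are stored. We always write
\[
n=N-t',\qquad \tau=t-t',\qquad\text{and}\qquad \rho=1-r\quad\text{for a rate }r.
\]

\begin{definition}
The \emph{mutual information security} $\MIS$ of a scheme is the maximum of $I(S;\bZ)$ over all coalitions of size $t'$ and all distributions of the secret $S$. A rate $r$ is \emph{achievable} for $(N,t,t')$ if there is a sequence of $(N,t)$ schemes, each of rate at least $r$, with $\MIS\to0$.
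\end{definition}

The semantic and distinguishing advantages are at most $\sqrt{2\MIS}$ \cite{btv}, so our constructions are secure in those senses too. Our lower bounds concern $H(S|\bZ)/k$ for a uniform secret. They therefore also apply under the weaker requirement $I(S;\bZ)=o(k)$ for uniform $S$.

\begin{lem}\label{lem:sd}
Suppose that for each coalition there is a law that is within statistical distance $\Delta\le1/2$ of the law of $\bZ$ given $S=s$, for every $s$. Then $\MIS\le k\Delta+h(\Delta)$.
\end{lem}
\begin{proof}
By coupling, there is $\bZ'$ independent of $S$ such that the indicator $E$ of the event $\bZ\ne\bZ'$ has mean at most $\Delta$. Then $I(S;\bZ)\le I(S;\bZ,E|\bZ')\le H(E)+I(S;\bZ|\bZ',E)\le h(\Delta)+k\Delta$.
\end{proof}

\subsection{Related Prior Work}
The closest work is \cite{gm}. Its authors later studied linear schemes under general noisy side channels \cite{gm2}. Most other work allows the adversary a few noiseless bits from each share. One such bit can break Shamir's scheme in characteristic two \cite{gw}. Over prime fields, Benhamouda et al.\ \cite{bdir} conjectured resilience to one bit per share whenever $t/N$ is a positive constant, and Zhang, Wang and Kong \cite{zwk} recently proved this. Evaluation points that resist a limited number of physical-bit probes over extension fields are constructed in \cite{mnpy,venk}. In our setting, a constant fraction of the information in every share leaks. Zou et al.\ \cite{zou} use channel noise to realize an access structure, whereas we require a perfect threshold scheme in the absence of noise.

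Nielsen and Simkin \cite{ns} proved a lower bound for all threshold schemes under adversarially chosen leakage functions. With $\epsilon l$ leaked bits per share and rate one, it forces $t=\Omega(N)$, in agreement with the counting argument above. Hoffmann and Simkin \cite{hs} gave a similar bound for Shamir's scheme when some of the leaked values are replaced by noise. The quantity $N/\log N$ appears in those papers because one bit leaks from a share of $O(\log N)$ bits. Here it arises from the behavior of $\phi$ near zero, and our lower bound holds for every share length.

Several of our tools are borrowed. Splitting a word into a center and a sparse offset is superposition coding \cite{cover}. Storing shares through a bijection is known in the masking literature as leakage squeezing \cite{squeeze}. Placing the secret at a point of high degree over the field of the evaluation points appears in \cite{cchc}. The security proof uses privacy amplification \cite{bbcm}, a resolvability calculation as in \cite{hk}, and an exponential potential of the kind used for linear hashing in \cite{jkz}. The lower bounds compare a channel with an erasure channel one coordinate at a time, following \cite{sam,pw}. For linear schemes we use a weight-enumerator inequality from \cite{hss}.

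\section{Bounds on Security}\label{sec:bounds}
For $h(q)\le r\le1$, that is, for $0\le\rho\le\epsilon$, define
\begin{equation}\label{eq:tau0}
\tau_0(n,r)=\inf\left\{\frac{r+n(\phi(u)-\rho)}{u-\rho}\ :\ 0<u\le1,\ \phi(u)\ge\rho\right\}.
\end{equation}
The denominator is positive because $u>\phi(u)$. For $r=1$, the choice $u=1$ gives $1+n\epsilon$, the value suggested by counting. For large $n$, smaller values of $u$ do much better. We first show that $\tau>\tau_0$ suffices, and then that it is nearly necessary. We then examine two extreme scenarios, and finally linear schemes.

\subsection{Shamir's Scheme with Relabeled Shares}
\begin{definition}
Let $b=b_0+b_1+b_2$ with $b_0,b_1\ge1$ and $b_2\ge0$. A \emph{block labeling} is a bijection
\[
\pi:\F_2^{b_0}\times\F_2^{b_1}\times\F_2^{b_2}\to\F_2^b
\quad\text{of the form}\quad \pi(v,w,\zeta)=c(v)+g(w,\zeta).
\]
Its \emph{offset channel} $T(z|w)$ picks $\zeta$ uniformly and sends the bits of $g(w,\zeta)$ through $\mathrm{BSC}(q)$. We write $J(\pi)$ for the mutual information of $T$ under a uniform input.
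\end{definition}

Given $\pi$, choose an integer $L$ with $\nu:=(b_0+b_1)L\ge t$. Let $d=\lceil\log N\rceil$ and $K=\F_{2^d}$, and let $F=K(\theta)$ have degree $\nu$ over $K$. We use Shamir's scheme over $F$ with the evaluation points
\[
\gamma_i=\theta+\beta_i,\qquad \beta_1,\dots,\beta_N\in K\text{ distinct}.
\]
To store a share, expand it in a $K$-basis $\omega_1,\dots,\omega_\nu$ of $F$, to be chosen below. Call the first $b_0L$ coordinates \emph{coarse} and the other $b_1L$ \emph{fine}. Arrange the coordinates in $L$ groups, each with $b_0$ coarse and $b_1$ fine ones. After identifying $K$ with $\F_2^d$, a group consists of $d$ pairs $(v,w)\in\F_2^{b_0}\times\F_2^{b_1}$, where $v$ holds coarse bits and $w$ holds fine bits. Store each pair as the block $\pi(v,w,\zeta)$, with a fresh uniform $\zeta$.

This is an $(N,t)$ scheme with $k=(b_0+b_1)dL$ and $l=bdL$, so its rate is $1-b_2/b$. When $b_2=0$, it is Shamir's scheme with one fixed bijection $F\to\{0,1\}^l$ applied to every share.

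Suppose that the secret is uniform, and write $P(x+\theta)=\sum_jP_j(x)\omega_j$ with $P_j\in K[x]$. The $P_j$ are independent uniform polynomials of degree less than $t$. Since the characteristic is two,
\begin{equation}\label{eq:split}
P(\gamma_i)=\sum_jP_j(\beta_i)\,\omega_j,\qquad S=\sum_jP_j(\theta)\,\omega_j .
\end{equation}
The coordinates of share $i$ are thus the values $P_j(\beta_i)\in K$. In particular, the joint law of the $P_j$, the stored shares and the leakage does not depend on the basis.

Subtracting $c(v)$ from the leaked version of a block gives an output $z$ of the offset channel with input $w$. For a law $Q$ of full support on $\F_2^b$, let
\[
\Lambda=\sum\log\frac{T(z|w)}{Q(z)},
\]
where the sum is over the $ndL$ blocks of the honest users.

\begin{lem}\label{lem:basis}
Suppose that $\Pr[\Lambda>\xi]\le p$ for every coalition of size $t'$, when the secret is uniform. Put
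\[
\Delta=4\binom N{t'}\Big(p+2^{(k+\xi-\tau b_1dL)/2}\Big)+(k+1)\,2^{-\lfloor b_0L/2\rfloor}.
\]
If $\Delta\le1/2$, then there is a basis for which $\MIS\le k\Delta+h(\Delta)$.
\end{lem}
\begin{proof}
Let $V$ be the list of coarse polynomials $P_j$, and $\Sigma$ the list of fine ones. By \eqref{eq:split}, $S=A(V)+B(\Sigma)$, where the $\F_2$-linear maps $A$ and $B$ depend only on the coarse and the fine basis elements, respectively. Let $Y$ consist of the fine coordinates of the coalition's shares and all the offset channel outputs of the honest users. Then $V$ is independent of $(\Sigma,Y)$. The view $\bZ$ can be generated from $(V,Y)$ with independent randomness, so it suffices to verify the hypothesis of Lemma~\ref{lem:sd} for $(V,Y)$.

\emph{Step 1: choosing the fine basis elements.} For the moment, let these be independent and uniform in $F$. A nonzero polynomial over $K$ of degree less than $t\le\nu$ does not vanish at $\theta$. Hence $B(\sigma)=B(\sigma')$ has probability exactly $2^{-k}$ whenever $\sigma\ne\sigma'$.

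Fix a coalition. Let $Q'$ be the law on the values of $Y$ that is uniform on the coalition's $t'b_1dL$ bits and draws each channel output independently from $Q$. Since $\Sigma$ is uniform on $2^{tb_1dL}$ values,
\[
M(\sigma,y):=\Pr[\Sigma=\sigma,\,Y=y,\,\Lambda\le\xi]\le2^{\xi-\tau b_1dL}Q'(y).
\]
Put $M(y)=\sum_\sigma M(\sigma,y)$ and $M_B(x,y)=\sum_{\sigma:B(\sigma)=x}M(\sigma,y)$. Expanding the square and using the collision probability gives
\[
\E_B\sum_{x\in F}\big(M_B(x,y)-2^{-k}M(y)\big)^2\le\sum_\sigma M(\sigma,y)^2\le2^{\xi-\tau b_1dL}Q'(y)M(y).
\]
By Cauchy--Schwarz, first in $(B,x)$ and then in $y$,
\[
\E_B\sum_{x,y}\big|M_B(x,y)-2^{-k}M(y)\big|\le2^{(k+\xi-\tau b_1dL)/2}.
\]
Let $\mu_\cC$ be the statistical distance between $(B(\Sigma),Y)$ and $(X,Y)$, where $X$ is uniform on $F$ and independent of $Y$. Restoring the discarded mass, we get $\E_B\,\mu_\cC\le p+2^{(k+\xi-\tau b_1dL)/2}$.

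Since $b_1L<\nu$, the chosen elements are linearly dependent over $K$ with probability at most $\sum_{i=0}^{\nu-2}|K|^{i-\nu}\le1/2$. We can therefore fix linearly independent ones with
\[
\mu:=\sum_\cC\mu_\cC\le2\binom N{t'}\Big(p+2^{(k+\xi-\tau b_1dL)/2}\Big).
\]
The map $B$ is onto, since otherwise $\mu\ge1/2$, contrary to $\Delta\le1/2$. Let $f_0(x)\in[0,1]$ be the maximum over coalitions of $\SD(P_{Y|B(\Sigma)=x},P_Y)$. Then $\E_xf_0(x)\le\mu$ for uniform $x\in F$.

\emph{Step 2: choosing the coarse basis elements.} This step passes from an average secret to every secret. Let $\kappa=\lfloor b_0L/2\rfloor$. For $i=1,\dots,\kappa$, we choose $\omega_i$ and set
\[
f_i(x)=f_{i-1}(x)+f_{i-1}(x+\omega_i).
\]
Write $\Phi_i=\E_x2^{f_i(x)}$. We have $\Phi_0\le1+\mu$, and a uniform $\omega_i$ gives $\E\,\Phi_i=\Phi_{i-1}^2$. The $K$-span of the elements already chosen has codimension at least $\kappa+1$. Hence some $\omega_i$ outside this span satisfies $\Phi_i\le\Phi_{i-1}^2/(1-2^{-\kappa-1})$, and so $\log\Phi_i\le2\log\Phi_{i-1}+2^{-\kappa}$. Iterating gives $2^{-\kappa}\log\Phi_\kappa\le2\mu+2^{-\kappa}$. Since $2^{f_\kappa(x)}\le2^k\Phi_\kappa$, we obtain
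\[
2^{-\kappa}f_\kappa(x)\le2\mu+(k+1)2^{-\kappa}\le\Delta\qquad\text{for every }x\in F.
\]
Complete the chosen elements to a basis in any way.

\emph{Step 3: fixing the secret.} As $B$ is onto, $S$ is independent of $V$. Given $S=s$ and $V=v$, the law of $Y$ is $P_{Y|B(\Sigma)=s+A(v)}$. Moreover, $A(V)$ is uniform on an $\F_2$-subspace containing $\omega_1,\dots,\omega_\kappa$. Therefore, for every $s$ and every coalition,
\[
\SD\big(P_{V,Y|S=s},P_V\times P_Y\big)\le\E f_0(s+A(V))=2^{-\kappa}\,\E f_\kappa(s+A(V))\le\Delta.\qedhere
\]
\end{proof}

\subsection{Security Analysis}
Our first labeling is explicit. Let $m\ge2$ and $b=2^m-1$, and take $(b_0,b_1,b_2)=(b-m,m,0)$. Let $c$ be an encoder of the Hamming code of length $b$. Index the $b$ positions by the nonzero elements of $\F_2^m$. Let $g(0)=0$, and for $w\ne0$ let $g(w)$ be the unit vector at position $w$. The map $c(v)+g(w)$ is a bijection because the code is perfect. We call it the \emph{Hamming labeling}.

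\begin{prop}\label{prop:hamming}
Let $0<a\le1$ and suppose that $(1+2a)nD\le\tau\log(\tau/2)$. Use the Hamming labeling with $m=\lceil\log\tau\rceil$, and any $L$ with $bL\ge t$. Put
\[
\Delta=8\binom N{t'}e^{-a^2\delta^2ndL/2}+(l+1)\,2^{-\lfloor bL/6\rfloor}.
\]
If $\Delta\le1/2$, then for some basis the resulting scheme of rate one has $\MIS\le l\Delta+h(\Delta)$.
\end{prop}
\begin{proof}
The hypothesis forces $\tau\ge3$, so $m\ge2$ and $b_0\ge b/3$. Take $Q=T(\cdot|0)$ and $\xi=(1+a)DndL$. Given all the inputs $w$, the terms of $\Lambda$ are independent. A term with $w=0$ is zero. Any other term takes the values $\pm D/\delta$ and has mean $D$. Hoeffding's inequality gives $\Pr[\Lambda>\xi]\le p:=e^{-a^2\delta^2ndL/2}$.

Write $m=\log\tau+x$ with $0\le x<1$. Since $2^x\le1+x$, we have $\tau m-b\ge\tau\log(\tau/2)$. Hence
\[
k+\xi-\tau mdL=dL\big(b+(1+a)nD-\tau m\big)\le-aDndL .
\]
Finally $D\ln2=\delta\ln\frac{1+\delta}{1-\delta}\ge2\delta^2$, so $2^{-aDndL/2}\le p$. Now apply Lemma~\ref{lem:basis}.
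\end{proof}

Once the basis is fixed, storing and reading a share require only a change of basis and Hamming encoding or decoding. To reach $\tau_0$ at all rates, we replace the Hamming code by a long covering code. We use the following known fact \cite{cohen}: for each $0<\alpha\le1/2$, there are binary linear codes of length $b\to\infty$ with covering radius at most $\alpha b$ and redundancy $(h(\alpha)-o(1))b$.

\begin{lem}\label{lem:label}
Let $0<u\le1$ and $0\le\rho\le\phi(u)$. There are block labelings of length $b\to\infty$ with
\[
b_2=\lfloor\rho b\rfloor,\qquad b_1=(u-\rho-o(1))b,\qquad J(\pi)\le(\phi(u)-\rho+o(1))b.
\]
\end{lem}
\begin{proof}
Take a covering code as above with $\alpha=h^{-1}(u)$. Let $m$ be its redundancy, $c$ an encoder, and $\mathcal G$ a set of $2^m$ coset representatives, each of weight at most $\alpha b$. Put $b_0=b-m$ and $b_1=m-b_2$. Both are positive for large $b$, since the covering radius is less than $b$ and $u>\rho$. Every bijection $g:\F_2^{b_1}\times\F_2^{b_2}\to\mathcal G$ gives a block labeling. Choose $g$ uniformly at random.

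Let $(W,\zeta)$ be uniform, let $G=g(W,\zeta)$, and let $Z$ be the BSC output on input $G$. Write $P(z|G)$ for the BSC transition probability and $P(z)$ for the law of $Z$. The law of $(G,Z)$ does not depend on $g$. Given $(W,\zeta,G,Z)$, each $g(W,\zeta')$ with $\zeta'\ne\zeta$ is uniform on $\mathcal G\setminus\{G\}$. So the conditional mean of $T(Z|W)$ is at most $2^{-b_2}P(Z|G)+P(Z)$. By Jensen's inequality,
\[
\E_gJ(\pi)=\E\log\frac{T(Z|W)}{P(Z)}\le\E\log\Big(1+2^{-b_2}\frac{P(Z|G)}{P(Z)}\Big).
\]
Let $Q_0$ be the law of $b$ independent $\mathrm{Bernoulli}(q+\delta\alpha)$ bits, and put $\iota=\log(P(Z|G)/Q_0(Z))$. We use $\log(1+2^xy)\le1+x_++\log(1+y)$ with $x=\iota-b_2$ and $y=Q_0(Z)/P(Z)$. Since $\E y=1$, this gives
\[
\E_gJ(\pi)\le2+\E(\iota-b_2)_+ .
\]
Given $G$, the variable $\iota$ is a sum of $b$ independent bounded terms. The expected weight of $Z$ is at most $(q+\delta\alpha)b$, and $-\log Q_0(z)$ is a nondecreasing affine function of the weight of $z$. So $\E[\iota|G]\le b\,h(q+\delta\alpha)-b\,h(q)=b\phi(u)$. Thus $\E(\iota-b_2)_+\le b\phi(u)-b_2+O(\sqrt b)$, and some $g$ has the required property.
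\end{proof}

\begin{prop}\label{prop:ach}
Fix $N,t,t'$ and $r\in[h(q),1]$. If $\tau>\tau_0(n,r)$, then $r$ is achievable. More precisely, there are relabeled Shamir schemes of rate at least $r$ with $l\to\infty$ and $\MIS=2^{-\Omega(l)}$, where the constant depends on $N,t,t',r$ and $q$.
\end{prop}
\begin{proof}
By \eqref{eq:tau0}, some $u>0$ with $\phi(u)\ge\rho$ satisfies $\tau(u-\rho)-n(\phi(u)-\rho)>r$. By Lemma~\ref{lem:label}, we can fix a labeling with $1-b_2/b\ge r$ and
\[
a:=\tau b_1-nJ(\pi)-(b_0+b_1)>0.
\]
Let $Q$ be the output law of $T$ under a uniform input. Each block has a uniform input $w$, and different groups use independent polynomials. So $\Lambda$ is a sum of $L$ independent, identically distributed, bounded variables, each of mean $ndJ(\pi)$. For $\xi=dL(nJ(\pi)+a/2)$, Hoeffding's inequality gives $\Pr[\Lambda>\xi]=2^{-\Omega(L)}$. Also $k+\xi-\tau b_1dL=-adL/2$. Apply Lemma~\ref{lem:basis} and let $L\to\infty$.
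\end{proof}

\subsection{A Lower Bound for All Threshold Schemes}
In this subsection, the scheme is an arbitrary $(N,t)$ scheme of rate at least $r$, the secret is uniform, and the coalition $\cC$ is fixed.

\begin{lem}\label{lem:entropy}
For sets $\cA\subseteq\cJ$ of honest users,
\[
H(U_\cJ|U_\cA,U_\cC)\le l\big[(|\cJ|-|\cA|)\rho+(\tau-|\cA|)_+\,r\big].
\]
\end{lem}
\begin{proof}
Let $\cB$ be a set of at least $t$ users, let $i\notin\cB$, and let $\cB'\subset\cB$ have size $t-1$. Then $U_\cB$ determines $S$, and $I(U_i;S|U_{\cB'})=k$. Hence
\[
H(U_i|U_\cB)\le H(U_i|S,U_{\cB'})\le l-k\le\rho l.
\]
Expand $H(U_\cJ|U_\cA,U_\cC)$ by the chain rule. At most $(\tau-|\cA|)_+$ terms are conditioned on fewer than $t$ shares, and each of those is at most $l=\rho l+rl$.
\end{proof}

The next lemma allows a general leakage channel, because we shall also apply it to erasures.

\begin{lem}\label{lem:hybrid}
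Let $\lambda\in[0,1]$. Suppose that the honest shares leak independently through a channel on $\{0,1\}^l$ for which $I(X;Z)\ge\lambda H(X)-cl$ for every input $X$. Then, for every set $\cJ$ of $j$ honest users,
\[
H(U_\cJ|Z_\cJ,U_\cC)\le l\Big[j\big((1-\lambda)\rho+c\big)+r\,\E\big(\tau-\Bin(j,\lambda)\big)_+\Big].
\]
\end{lem}
\begin{proof}
Independently for each $i\in\cJ$, let $E_i$ equal $U_i$ with probability $\lambda$, and an erasure symbol otherwise. Replace the observations $Z_i$ by $E_i$ one at a time. At the step for user $i$, let $\Omega$ consist of $U_\cC$ and the current observations of the other users in $\cJ$. Given $U_i$, each of $Z_i$ and $E_i$ is independent of $(U_\cJ,\Omega)$. Applying the hypothesis to the conditional laws of $U_i$ given $\Omega$, we get
\begin{align*}
H(U_\cJ|\Omega,Z_i)&=H(U_\cJ|\Omega)-I(U_i;Z_i|\Omega)\\
&\le H(U_\cJ|\Omega)-\lambda H(U_i|\Omega)+cl=H(U_\cJ|\Omega,E_i)+cl.
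\end{align*}
Thus $H(U_\cJ|Z_\cJ,U_\cC)\le\E_\cA H(U_\cJ|U_\cA,U_\cC)+jcl$, where $\cA$ contains each element of $\cJ$ independently with probability $\lambda$. Lemma~\ref{lem:entropy} completes the proof.
\end{proof}

By Theorem~\ref{thm:mgl}, the BSC satisfies the hypothesis with $c=\phi^*(\lambda)$. If $j\ge\tau$, then $(U_\cJ,U_\cC)$ determines $S$. So for all integers $j$ with $\tau\le j\le n$,
\begin{equation}\label{eq:master}
\frac{H(S|\bZ)}l\le j\big((1-\lambda)\rho+\phi^*(\lambda)\big)+r\,\E\big(\tau-\Bin(j,\lambda)\big)_+ .
\end{equation}
If $j\lambda\ge\sigma\ge\tau$, the Chernoff bound gives
\begin{equation}\label{eq:chernoff}
\E\big(\tau-\Bin(j,\lambda)\big)_+\le\tau e^{-(\sigma-\tau)^2/(2\sigma)}.
\end{equation}
Put $\bar\tau=\tau+2\sqrt{\tau\ln\tau}+4\ln\tau$. Then $(\bar\tau-\tau)^2\ge4\bar\tau\ln\tau$, so for $\sigma=\bar\tau$ the right side of \eqref{eq:chernoff} is at most $1/\tau$.

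\begin{prop}\label{prop:conv}
Let $r\in[h(q),1]$. For every $(N,t)$ scheme of rate at least $r$, with shares of any length, a uniform secret satisfies
\[
\frac{H(S|\bZ)}k\le\frac{\bar\tau+1}{\tau_0(n,r)}+\frac1\tau .
\]
\end{prop}
\begin{proof}
Write $\tau_0=\tau_0(n,r)$. We may assume that $\bar\tau<\tau_0$, since otherwise the bound exceeds one. Let $\sigma=\min(\bar\tau,n)$ and $u_\rho=\phi^{-1}(\rho)$, and define
\[
\Gamma(u,x)=\sigma(u-\rho)-x(\phi(u)-\rho),\qquad u\in[0,1],\ x\in[\sigma,n].
\]
If $u\ge u_\rho$, then $\phi(u)\ge\rho$, and \eqref{eq:tau0} gives
\[
\Gamma(u,n)\le\frac\sigma{\tau_0}\big[\tau_0(u-\rho)-n(\phi(u)-\rho)\big]\le\frac{r\sigma}{\tau_0}.
\]
If $u<u_\rho$, then, since $u-\phi(u)$ is nondecreasing,
\[
\Gamma(u,\sigma)=\sigma(u-\phi(u))\le\sigma(u_\rho-\rho)=\Gamma(u_\rho,n)\le\frac{r\sigma}{\tau_0}.
\]
The function $\Gamma$ is continuous, concave in $u$ and affine in $x$. By the minimax theorem, a single $x\in[\sigma,n]$ satisfies $\max_u\Gamma(u,x)\le r\sigma/\tau_0$.

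Apply \eqref{eq:master} with $\lambda=\sigma/x$ and $j=\lceil x\rceil$. Its first term equals
\[
\frac jx\max_u\Gamma(u,x)\le\Big(1+\frac1\sigma\Big)\frac{r\sigma}{\tau_0}\le\frac{r(\bar\tau+1)}{\tau_0}.
\]
If $\sigma=\bar\tau$, its second term is at most $r/\tau$ by \eqref{eq:chernoff}. If $\sigma=n$, then $\lambda=1$ and the second term is zero. Finally, $rl\le k$.
\end{proof}

\begin{cor}\label{cor:main}
Let $\tau\ge2$ and $r\in[h(q),1]$. The rate $r$ is achievable if $\tau_0(n,r)<\tau$. It is not achievable if $\tau_0(n,r)>\tau+C_0\sqrt{\tau\log\tau}$, where $C_0$ is an absolute constant.
\end{cor}
\begin{proof}
The first part is Proposition~\ref{prop:ach}. If $r$ is achievable, then $H(S|\bZ)/k\to1$ along a sequence of schemes. Proposition~\ref{prop:conv} then gives $\tau_0\le(\bar\tau+1)\tau/(\tau-1)$.
\end{proof}

\subsection{Two Extreme Scenarios}
We first consider shares that are no longer than the secret, as in \cite{gm}.

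\begin{cor}\label{cor:ideal}
Fix $q$ and $0<a<1$. In (i) and (ii), let $t'=0$ and let $N$ be sufficiently large.
\begin{enumerate}
\item[(i)] If $(1+a)DN/\log N\le t\le N$, then Shamir's scheme with the Hamming labeling and a suitable basis has $k=l\le4t\lceil\log N\rceil$ and $\MIS=2^{-\Omega(t)}$.
\item[(ii)] If $t\le(1-a)DN/\log N$, then every $(N,t)$ scheme of rate one has $H(S|\bZ)\le N^{-a/2}k$ for a uniform secret.
\item[(iii)] For any $t'$, as $\tau\to\infty$, the largest number of honest users for which rate one is achievable is
\[
\frac\tau D\big(\log\tau+\log\log e+o(1)\big).
\]
\end{enumerate}
\end{cor}
\begin{proof}
(i) For large $N$ we have $(1+2a/3)ND\le t\log(t/2)$. Apply Proposition~\ref{prop:hamming} with $a/3$ in place of $a$ and with $L=2$. Here $t-1\le b\le2t$, so $bL\ge t$ and $\Delta=2^{-\Omega(t)}$.

(ii) Put $\sigma=(1-a/2)DN/\log N$, and apply \eqref{eq:master} with $j=N$ and $\lambda=\sigma/N$. By Lemma~\ref{lem:asym}, the first term is $O(\sigma N^{-1/(1-a/2)})=o(N^{-a/2})$. By \eqref{eq:chernoff}, the second is $e^{-\Omega(N/\log N)}$, with a constant depending on $a$.

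(iii) Fix a real number $y$, and let $j=\lfloor(\tau/D)(\log\tau+\log\log e+y)\rfloor$. For both $\sigma=\tau$ and $\sigma=\bar\tau$, we have $Dj/\sigma=\log\tau+\log\log e+y+o(1)$. Lemma~\ref{lem:asym} gives
\[
j\,\phi^*(\sigma/j)\to2^{-y}.
\]
Suppose that $y<0$, and take $\sigma=\tau$. For large $\tau$, some $u$ has $\tau u-j\phi(u)>1$. Hence $\tau>\tau_0(j,1)$, and rate one is achievable with $j$ honest users. Suppose instead that $y>0$, and take $\sigma=\bar\tau$. For every $n\ge j$, inequality \eqref{eq:master} with $\lambda=\sigma/j$ gives $H(S|\bZ)/k\le2^{-y}+o(1)$. So rate one is not achievable.
\end{proof}

\begin{rem}
The capacity $\epsilon$ alone does not determine the threshold. Suppose that each share is revealed completely with probability $\epsilon$ and erased otherwise. This channel also leaks at most $\epsilon$ bits per stored bit, but every scheme then needs $t\ge(\epsilon-o(1))N$. The sublinear threshold for the BSC is possible because $\phi(u)/u\to0$ as $u\to0$.
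\end{rem}

At the other extreme, the threshold is fixed and the number of users grows. Here the error term of Corollary~\ref{cor:main} can be removed.

\begin{prop}\label{prop:capacity}
Let $\tau\ge2$, let $u^*\in(0,1)$ be the solution of $1-\phi(u)=\tau(u-\phi(u))$, and put $C(\tau)=1-\phi(u^*)$. Every rate $r<C(\tau)$ is achievable for every $n\ge\tau$. If $r>C(\tau)$ and $n\ge\tau+\tau/(r-C(\tau))$, then every scheme of rate at least $r$ has $H(S|\bZ)\le C(\tau)\,l$ for a uniform secret, and so $r$ is not achievable.
\end{prop}
\begin{proof}
The left side of the equation decreases strictly from $1$ to $h(q)$, and the right side is nondecreasing from $0$ to $\tau h(q)$. So $u^*$ exists and is unique, and $C(\tau)>h(q)$.

For the first claim, we may assume that $h(q)\le r<C(\tau)$. Then $u=\phi^{-1}(\rho)$ exceeds $u^*$, and $\tau(u-\rho)\ge\tau(u^*-\phi(u^*))=C(\tau)>r$. Hence $\tau>r/(u-\rho)\ge\tau_0(n,r)$, and Proposition~\ref{prop:ach} applies.

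For the second claim, number the honest users greedily. Having chosen users $1,\dots,i-1$, put $\Omega_i=(U_\cC,Z_1,\dots,Z_{i-1})$. Let user $i$ be a remaining user $j$ that maximizes $H(U_j|Z_j,\Omega_i)$. For $i\le n':=n-\tau+1$, there are at least $\tau$ candidates, and any $\tau$ of their shares determine $S$ together with $U_\cC$. Therefore
\begin{equation}\label{eq:greedy}
H(S|\bZ)\le\tau H(U_i|Z_i,\Omega_i)\qquad(i\le n').
\end{equation}
With $\cJ=\{1,\dots,n'\}$, the chain rule and Lemma~\ref{lem:entropy} give
\[
\sum_{i\le n'}I(U_i;Z_i|\Omega_i)=I(U_\cJ;Z_\cJ|U_\cC)\le(n'\rho+\tau)l\le n'\phi(u^*)\,l,
\]
because $\phi(u^*)-\rho=r-C(\tau)\ge\tau/n'$. Choose $i\le n'$ with $I(U_i;Z_i|\Omega_i)\le\phi(u^*)l$, and put $u=H(U_i|\Omega_i)/l$. Theorem~\ref{thm:mgl} and convexity give $I(U_i;Z_i|\Omega_i)\ge\phi(u)l$. Hence $u\le u^*$, and
\[
H(U_i|Z_i,\Omega_i)\le(u-\phi(u))l\le(u^*-\phi(u^*))l.
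\]
Substituting in \eqref{eq:greedy} proves the claim.
\end{proof}

\begin{rem}
As $u\to0$, we have $\phi(u)\sim Du/\log(1/u)$. Hence $u^*\sim1/\tau$ and $1-C(\tau)\sim D/(\tau\log\tau)$ as $\tau\to\infty$. Lengthening the shares by about this fraction is necessary and sufficient for tolerating any number of leaking users.
\end{rem}

\subsection{Linear Schemes}
We finish by showing that the nonlinearity in Corollary~\ref{cor:ideal}(i) is needed. Let $\chi=2\sqrt{q(1-q)}$, and let $R_0=1-\log(1+\chi)>0$ be the cutoff rate of the BSC.

\begin{prop}\label{prop:linear}
For every linear $(N,t)$ scheme of rate one, a uniform secret satisfies
\[
\frac{H(S|\bZ)}k\le2\,\E\big(\tau-\Bin(n,R_0)\big)_+ .
\]
In particular, if $\tau\le(R_0-a)n$ with $a>0$, then $H(S|\bZ)/k\le2\tau e^{-2a^2n}$.
\end{prop}
\begin{proof}
Let $\cJ$ be the set of all honest users. Given $U_\cC$, the vector $U_\cJ$ is uniform on a coset of a fixed linear code $\mathcal L\subseteq\F_2^{nl}$. Let $E$ be the noise vector and $p$ its probability mass function. By Bayes' rule and Jensen's inequality,
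\[
H(S|\bZ)\le H(U_\cJ|\bZ)=\E\log\sum_{x\in\mathcal L}\frac{p(E+x)}{p(E)}
\le2\,\E\log\sum_{x\in\mathcal L}\sqrt{\frac{p(E+x)}{p(E)}}
\le2\log\sum_{x\in\mathcal L}\chi^{\mathrm{wt}(x)}.
\]
For a set $\cA$ of bit positions, let $f(\cA)$ be the dimension of the subcode of $\mathcal L$ supported in $\cA$. Write $\E_y$ for the expectation when each position lies in $\cA$ independently with probability $y$. The last sum equals $\E_\chi2^f$. We claim that
\begin{equation}\label{eq:hss}
\log\E_\chi2^f\le\E_{1-R_0}f .
\end{equation}
This inequality is from \cite{hss}, and we include a proof. It holds for every set function whose increments lie in $[0,1]$, by induction on the number of positions. Let $m_0$ and $m_1$ be the means of $f$ under $\E_{1-R_0}$, given that the last position is absent and present, respectively. Then $m_1-m_0\in[0,1]$. The induction hypothesis and Jensen's inequality give
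\[
\E_\chi2^f\le2^{m_0}\big(1-\chi+\chi2^{m_1-m_0}\big)\le2^{m_0}(1+\chi)^{m_1-m_0}=2^{R_0m_0+(1-R_0)m_1},
\]
which is \eqref{eq:hss}.

The right side of \eqref{eq:hss} is the entropy of $U_\cJ$ given $U_\cC$ and the output of a channel that reveals each bit independently with probability $R_0$. For any $X\in\{0,1\}^l$ and any set $\cB$ of positions, $H(X_\cB)\ge\sum_{i\in\cB}H(X_i|X_1,\dots,X_{i-1})$. So this channel satisfies $I(X;Z)\ge R_0H(X)$. Lemma~\ref{lem:hybrid} with $\lambda=R_0$ and $c=\rho=0$ proves the first statement. The second follows from Hoeffding's inequality.
\end{proof}

\section{Conclusion}\label{sec:conc}
Under binary symmetric leakage, formula \eqref{eq:tau0} gives the gap $\tau$ that a perfect threshold scheme of rate $r\in[h(q),1]$ needs, up to $O(\sqrt{\tau\log\tau})$. Shamir's scheme meets it after a change in the way shares are stored. At rate one and without collusion, the exponential decay in $t$ sought in \cite{gm} can be obtained down to $t=(D+o(1))N/\log N$, and no scheme of rate one is secure at an asymptotically smaller threshold. Linear representations fail already below $R_0N$.

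Three questions remain. The basis in Lemma~\ref{lem:basis} is only shown to exist, and an explicit one would make Corollary~\ref{cor:ideal}(i) fully constructive. For fixed $N$ and $t$, the error term in Corollary~\ref{cor:main} leaves the exact optimal rate open. Finally, we do not know whether the constant $R_0$ in Proposition~\ref{prop:linear} is the best possible.

\end{document}
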